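# A random forest weighted network can outperform both of its parts, and one tree suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

The random forest weighted neural network of Qiu, Xu and Yu trains a network on a squared loss whose weights come from a Mondrian forest. We ask whether this hybrid can converge at a faster rate than both the forest and the network from which it is built. It can. Consider Lipschitz regression functions that are convex in each of $p\ge5$ coordinates separately, Gaussian noise, and overparameterized networks obeying this shape constraint. Every Mondrian forest has worst-case error at least of order $n^{-3/(p+3)}$, and the least squares network has worst-case error of order $n^{-2/p}$. The hybrid attains $n^{-3/(p+2)}$, which we show to be the minimax rate. We determine its error up to constants for every value of its trade-off parameter. We also prove that the weights of a single tree achieve the minimax rate up to logarithmic factors, although that tree itself has error at least of order $n^{-2/(p+2)}$.

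**Keywords:** axial convexity, minimax rates, Mondrian forests, neural networks, weak-to-strong generalization

## 1 Introduction

Random forests (Breiman, 2001) predict by local averaging, and their theory is most complete when the partitions do not depend on the responses. Mourtada et al. (2020) proved minimax rates for Mondrian forests over Hölder classes and showed that a single tree cannot exploit smoothness beyond the Lipschitz case. Cattaneo et al. (2023) reached arbitrary smoothness by debiasing. All these forests are linear in the responses, and linear methods lose accuracy when smoothness varies across the domain (Donoho & Johnstone, 1998; Hayakawa & Suzuki, 2020).

Networks trained by least squares are nonlinear, but they have a different weakness. A large network constrained only in shape can represent a very rich class, and least squares over such a class may be suboptimal (Birgé & Massart, 1993). For convex regression in dimension $p\ge5$, Kur et al. (2024) showed that its worst-case error is $n^{-2/p}$ up to logarithmic factors. Wang (2026) removed those factors.

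The two methods have been combined in several ways, including neural random forests (Biau et al., 2019) and distillation (Vu & Watson, 2026). Qiu et al. (2024) proposed the random forest weighted neural network (RWN), which inserts the forest kernel into the training loss. In their simulations it beats both ingredients. Their theory shows that it retains the rate already known for a least squares network. That theory fixes the trade-off parameter $\tau$, limits the network size and, for Lipschitz functions, requires of order $n^{4/(p+2)}$ trees. Their experiments instead use overparameterized networks, 100 trees, and $\tau$ of order $1/n$ whenever the forest is active.

This article asks whether RWN can have a better rate than both ingredients, and how many trees this takes. We answer both questions for axially convex functions, meaning functions that are convex in each coordinate when the others are fixed. Up to sign, this is the constraint of diminishing returns in each input (Gupta et al., 2018). Ki and Guntuboyina (2025) note that it has received little statistical attention, and we know of no published determination of its minimax rate.

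The closest earlier work smooths the responses and then imposes a constraint (Mammen et al., 2001; Aguilera et al., 2010). In particular, Wang (2026, Section 2.3) repairs Lipschitz least squares by projecting bin means. There the smoother is already minimax, and the projection preserves its rate. In our problem no linear smoother is minimax, so the fit must improve the exponent. Theorem 3 is also an instance of weak-to-strong generalization. Wu et al. (2026) obtain improved exponents for random feature students, but in their model a student cannot improve on an optimally tuned teacher. Here the student beats every tuning of the teacher, and also beats the same student trained on the original responses.

Section 2 defines the estimator, and Section 3 states the results. Section 4 gives two extensions, and Section 5 discusses limitations. Complete proofs follow in the supplementary material.

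## 2 Methods

### 2.1 Notations

Let $\Omega=[0,1]^p$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L_2(\Omega)$ and $L_1(\Omega)$, and $|x|_1$ for the $\ell_1$ norm of a point. For vectors, $\langle y,z\rangle_n=n^{-1}\sum_i y_iz_i$ and $\|y\|_n^2=\langle y,y\rangle_n$. In these expressions a function stands for its values at $X_1,\dots,X_n$. Let

$$\mathcal C=\{f:\Omega\to[-1,1]\ :\ f\text{ is convex and 1-Lipschitz in each coordinate separately}\}.$$

In the Mondrian process $(\Pi_t)_{t\ge0}$ on $\Omega$, each cell is cut perpendicularly to each axis at unit rate per unit of side length. We use three standard facts (Roy & Teh, 2008; Balog et al., 2016; Mourtada et al., 2020).

- (M1) Its restriction to a box is a Mondrian process on that box.
- (M2) Two points $x,x'$ in one cell are separated at rate $|x-x'|_1$. They therefore share a cell of $\Pi_t$ with probability $e^{-t|x-x'|_1}$.
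- (M3) Each side of the cell of $\Pi_t$ containing a given point is stochastically dominated by a sum of two independent exponential variables of rate $t$.

For $M$ independent copies of $\Pi_\lambda$, the forest kernel $w_\lambda(x,x')$ is the fraction of trees in which $x$ and $x'$ share a leaf (Scornet, 2016).

### 2.2 The weighted loss as a smoothing of responses

For a network class $\mathcal F_n$ and $0<\tau\le1$, the RWN loss is

$$R_{\tau,n}(f)=\frac{\tau}{n}\sum_{k}\{Y_k-f(X_k)\}^2+\frac{1-\tau}{n(n-1)}\sum_{i\ne j}\{Y_j-f(X_i)\}^2w_\lambda(X_i,X_j).\tag{1}$$

Let $\hat f_{\tau,n}\in\mathcal F_n$ be any measurable choice that minimizes (1) to within $n^{-2}$. The case $\tau=1$ is the least squares network. The case $\tau=1/n$ is the $V$-statistic version, which Qiu et al. (2024) suggest as a way to avoid cross-validation and do not analyse.

Write $Y_i=f^*(X_i)+\varepsilon_i$. Let $h$ be the power of $1/2$ with $h\le1/\lambda<2h$, and set $m=nh^p$. Define

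$$W_{ij}=\frac{w_\lambda(X_i,X_j)}{m},\qquad d_i=\sum_jW_{ij},\qquad \beta_i=\sum_jW_{ij}\{f^*(X_j)-f^*(X_i)\},$$

$$\theta=\frac{n\tau-1}{n\tau-1+(1-\tau)m},\qquad J(f)=\frac{(n-1)R_{\tau,n}(f)}{n\tau-1+(1-\tau)m}.$$

Then $J(f)=n^{-1}\sum_{i,j}A_{ij}\{Y_j-f(X_i)\}^2$ with $A=\theta I+(1-\theta)W$. Expanding the square with $g=f-f^*$ gives

$$J(f)-J(f^*)=\langle\theta+(1-\theta)d,\,g^2\rangle_n-2\theta\langle\varepsilon,g\rangle_n-2(1-\theta)\langle W\varepsilon+\beta,g\rangle_n.\tag{2}$$

Thus the network sees a share $\theta$ of the raw noise. The remainder is smoothed by the forest, at the price of the bias $\beta$.

## 3 Theory

We work under the following assumptions.

(A1) The dimension $p\ge5$ is fixed. The $X_i$ are uniform on $\Omega$, the $\varepsilon_i$ are $N(0,\sigma^2)$ with $\sigma>0$, and these variables and the trees are all independent.

(A2) The regression function $f^*$ belongs to $\mathcal C$.

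(A3) Every member of $\mathcal F_n$ is within supremum distance $1/n$ of a member of $\mathcal C$, and conversely.

(A4) The lifetime satisfies $\lambda\asymp n^{1/(p+2)}$.

Assumption (A3) describes a network restricted in shape, with no upper limit on its size. Since $\mathcal C$ is compact, any sufficiently large ReLU architecture satisfies it once we keep only the networks within $1/n$ of $\mathcal C$. It also holds for lattice models of the kind used by Gupta et al. (2018), namely multi-affine interpolation on a fine grid. For these, membership of $\mathcal C$ is a set of linear inequalities in the parameters.

All statements are for sufficiently large $n$. Constants depend only on $p$, $\sigma$ and the constants implicit in the conditions on $\lambda$ and $M$.

### 3.1 Two benchmarks

Call an estimator linear if it has the form $\sum_iY_il_i(\cdot)$, where the functions $l_i$ depend only on the design and on independent randomness. This covers Mondrian forests with any deterministic choice of lifetime and number of trees. It also covers their kernel, local linear and debiased versions.

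The hard functions have a kink along a diagonal hyperplane. Such a kink supplies curvature in every coordinate at once, so arbitrary small bumps can be placed along it without leaving $\mathcal C$.

**Theorem 1** Assume (A1).

(a) Every estimator satisfies $\sup_{f^*\in\mathcal C}\mathbb E\|\hat f-f^*\|^2\ge c\,n^{-3/(p+2)}$.

(b) Every linear estimator satisfies $\sup_{f^*\in\mathcal C}\mathbb E\|\hat f-f^*\|^2\ge c\,n^{-3/(p+3)}$.

### 3.2 The exact rate for every trade-off parameter

Under (A4) the forest is undersmoothed, and its noise $W\varepsilon$ has size $h$. A member of $\mathcal C$ differs from its interpolant at mesh $h$ by only $O(h^2)$ on average. Its correlation with that noise is therefore $O(h^3)$, which matches the squared bias of the forest. The raw noise can be fitted down to the finer scale $n^{-1/p}$, and it costs $\theta n^{-2/p}$.

**Theorem 2** Assume (A1)–(A4) and $M\gtrsim\lambda$. Uniformly in $0<\tau\le1$,

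$$\sup_{f^*\in\mathcal C}\mathbb E\|\hat f_{\tau,n}-f^*\|^2\ \asymp\ n^{-3/(p+2)}+\min\{1,\tau n^{p/(p+2)}\}\,n^{-2/p}.$$

Both bounds hold for every choice of minimizer. Since $3/(p+2)$ exceeds both $3/(p+3)$ and $2/p$ when $p\ge5$, we obtain the following.

**Corollary 1** The minimax rate over $\mathcal C$ is $n^{-3/(p+2)}$. Under the assumptions of Theorem 2, RWN attains it if and only if

$$\tau\lesssim n^{-1+\frac{p+4}{p(p+2)}}.$$

In that range, which includes $\tau=1/n$, it converges polynomially faster than every Mondrian forest and than least squares over the same $\mathcal F_n$. For any fixed $\tau$, it has the least squares rate $n^{-2/p}$.

### 3.3 One tree suffices

With one tree and $\tau=1/n$, the network sees the responses only through their leaf means. These are poor estimates. For $f^*(x)=x_1$, every function that is constant on the leaves has expected squared error at least $c\lambda^{-2}\asymp n^{-2/(p+2)}$, by (M2).

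A forest removes this staircase error by averaging over trees. We show that the network can remove it by averaging over space. A martingale in the lifetime shows that the centred staircase error is nearly orthogonal to every member of $\mathcal C$.

**Theorem 3** Assume (A1)–(A4) and let $\tau=1/n$. For every $M\ge1$,

$$\sup_{f^*\in\mathcal C}\mathbb E\|\hat f_{\tau,n}-f^*\|^2\le C\,n^{-3/(p+2)}(\log n)^{C}.$$

**Table 1.** Worst-case prediction errors over $\mathcal C$. The lifetime obeys (A4) except in the second row.

| Estimator | Error |
|---|---|
| One Mondrian tree | $\gtrsim n^{-2/(p+2)}$ |
| Mondrian forest, any $\lambda$ and $M$ | $\gtrsim n^{-3/(p+3)}$ |
| Least squares network | $\asymp n^{-2/p}$ |
| RWN, fixed $\tau$, $M\gtrsim\lambda$ | $\asymp n^{-2/p}$ |
| RWN, $\tau=1/n$, $M\gtrsim\lambda$ | $\asymp n^{-3/(p+2)}$ (minimax) |
| RWN, $\tau=1/n$, one tree | $n^{-3/(p+2)}$ up to logarithms |

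## 4 More extensions

### 4.1 Bounded responses

Qiu et al. (2024) assume bounded responses, and the separation persists in that setting. Let the noise be i.i.d., bounded, centred and nondegenerate. We apply Gaussian concentration only to convex Lipschitz functions of $\varepsilon$. For bounded independent variables, such functions also have sub-Gaussian deviations from their means (Talagrand, 1996). Hence Theorem 1(b), Theorem 3 and the upper bound in Theorem 2 remain valid, as does the lower bound $n^{-2/p}$ for fixed $\tau$. The Gaussian likelihood is used only in Theorem 1(a).

### 4.2 Smaller network classes

The upper bounds need only that each member of $\mathcal F_n$ is within $1/n$ of $\mathcal C$ and that some member is within $1/n$ of $f^*$. They therefore apply to bounded Lipschitz input convex networks (Amos et al., 2017) when $f^*$ is jointly convex. There the forest weights improve the least squares rate $n^{-2/p}$ to at most $n^{-3/(p+2)}$. This bound falls short of the minimax rate $n^{-4/(p+4)}$ for that smaller class, which Kur and Putterman (2022) attain up to logarithms by another method.

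## 5 Discussion

The two ingredients correct different defects. The forest removes the fine-scale noise that a rich class would otherwise fit. The constrained network removes most of the variance of an undersmoothed forest, and it can also do the work of averaging over trees.

The comparison has limits. It is between two losses on the same network class, so it does not exclude tuning the network size as another route to the minimax rate. Theorem 1(b) does not cover forests whose splits depend on the responses. We assume a uniform design and a near-global minimizer, and we do not analyse a training algorithm. The gaps between the exponents are small, and we make no claim about moderate sample sizes. We do not know whether the logarithmic factor in Theorem 3 is necessary.

## Supplementary material

Put $\omega=n^{-2/p}$ and $L=(\log n)^3$. By (A4), $m\asymp h^{-2}$ and $h^3\asymp n^{-3/(p+2)}$. A dyadic number is a power $2^{-j}$ with $j\ge0$, and $\mathcal D_r$ is the partition of $\Omega$ into dyadic cubes of side $r$.

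An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$, uniformly in $f^*$ and in any indices involved. We may intersect polynomially many such events. Since $\hat f_{\tau,n}$ is bounded, their complements contribute negligibly to its risk.

### S1 Three lemmas on axially convex functions

A multi-affine function is affine in each coordinate. For a box $Q$, let $I_Qf$ be the multi-affine interpolant of $f$ at the vertices of $Q$. Let $e(f,Q)$ be the supremum distance on $Q$ from $f$ to the multi-affine functions. Then $e(f,Q)$ increases with $Q$, and $|f-I_Qf|\le2e(f,Q)$ on $Q$.

Let $a,b$ be dyadic, and let $U\subset[0,1]$ be a union of dyadic intervals of length $a$. Write $\mathcal D(U,a,b)$ for the tiling of $U\times[0,1]^{p-1}$ by dyadic boxes with sides $(a,b,\dots,b)$. Let $f_b$ be the interpolant of $f$ at mesh $b$ in coordinates $2,\dots,p$ only. For $F\in\mathcal C$, let $\mu(F,U)$ be the mass that the measure $\partial_1^2F(\cdot,x_2,\dots,x_p)$ gives to $U\cap(0,1)$, averaged over $x_2,\dots,x_p$. Note that $\mu(F,U)\le2$.

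**Lemma 1** For $f\in\mathcal C$, we have $f_b\in\mathcal C$, $\|f_b-f\|_1\le Cb^2$ and

$$\sum_{Q\in\mathcal D(U,a,b)}|Q|\,e(f,Q)\le C\{a^2\mu(f_b,U)+b^2|U|\}.$$

In particular, $\sum_{Q\in\mathcal D_r}e(f,Q)\le Cr^{2-p}$.

*Proof.* Linear interpolation in one coordinate maps $\mathcal C$ into itself and does not decrease the function. For a convex $\psi$ on an open interval of length $a$, the area between $\psi$ and its chord is at most $a^2/8$ times the mass of $\psi''$.

Interpolating successively in coordinates $2,\dots,p$ therefore gives $\int(f_b-f)\,dx_2\cdots dx_p\le Cb^2$ for each $x_1$. Interpolating next in the first coordinate gives

$$\sum_Q\int_Q(I_Qf-f)\le C\{a^2\mu(f_b,U)+b^2|U|\}.$$

The function $I_Qf-f$ is nonnegative and axially concave on $Q$. A nonnegative concave function on an interval is at most twice its mean. Applying this in each coordinate yields $|Q|e(f,Q)\le2^p\int_Q(I_Qf-f)$. ∎

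**Lemma 2** There is $\eta>0$ such that the following holds w.o.p. Each cube of $\mathcal D_h$ contains at most $2m$ design points. Moreover, for every $g=f-f'$ with $f,f'\in\mathcal C$, and every index set $S$ omitting at most $\eta m$ points from each cube,

$$\|g\|^2\le\frac Cn\sum_{i\in S}g(X_i)^2+Ch^3,\qquad \|g\|_n^2\le C\|g\|^2+Ch^3.$$

*Proof.* Apply Bernstein's inequality to the empirical Gram matrix of an orthonormal basis of the multi-affine functions on $Q\in\mathcal D_h$. Since $m\ge n^c$, w.o.p.

$$\tfrac12\int_QP^2\le\langle P^2,1_Q\rangle_n\le2\int_QP^2$$

for all $Q$ and all multi-affine $P$. Taking $P=1$ bounds the counts. Since $\sup_QP^2\le Ch^{-p}\int_QP^2$, deleting $\eta m$ points leaves the lower bound valid with constant $1/4$ if $\eta$ is small.

Now take $P=I_Qg$. On $Q$ we have $|g-P|\le\delta_Q$, where $\delta_Q=2e(f,Q)+2e(f',Q)$. The Lipschitz condition gives $\delta_Q\le Ch$, so Lemma 1 gives $\sum_Qh^p\delta_Q^2\le Ch^3$. Summing over $Q$ proves both inequalities. ∎

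We next introduce a multiscale expansion. Starting from a box $B$, bisect all sides repeatedly down to a fixed terminal generation. This produces a tree of boxes. For $y\in\mathbb R^n$, set

$$V_Q(y)=\begin{cases}\sum_z|\langle y,\phi_z\rangle_n|,&Q\text{ not terminal},\\ \langle|y|,1_Q\rangle_n,&Q\text{ terminal}.\end{cases}$$

Here $z$ runs over the $3^p$ vertices of the children of $Q$. The function $\phi_z$ is the multi-affine hat function at $z$ on the grid of that child generation, set to zero outside $B$.

The difference between the interpolants of $f$ on two consecutive generations is a combination of these hat functions. Its coefficient at $z\in Q$ is $(f-I_Qf)(z)$. Telescoping gives

$$|\langle y,(f-I_Bf)1_B\rangle_n|\le2\sum_Qe(f,Q)V_Q(y),\tag{3}$$

where the sum is over the whole tree. If $B=\Omega$, then also $|\langle y,I_\Omega f\rangle_n|\le V_\Omega(y)$ for $f\in\mathcal C$.

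The next proof avoids logarithmic losses by counting subtrees, a device from tree approximation (Cohen et al., 2001).

**Lemma 3** Let $r_0\le n^{-c}$ be dyadic, and suppose $v=r_0^pab^{p-1}\ge1/n$. Let $G$ be an $n\times n$ matrix determined by the design and the trees, and put

$$K=\max\Big\{\|G\|_{\rm op},\ \Big(nv\max_i\sum_jG_{ij}^2\Big)^{1/2}\Big\}.$$

Then w.o.p., for all $f\in\mathcal C$,

$$\sum_{B\in\mathcal D(U,a,b)}|\langle G\varepsilon,(f-I_Bf)1_B\rangle_n|\le\frac{CKr_0^2}{\sqrt{nv}}\Big\{a^2\sup_{b'\le b}\mu(f_{b'},U)+b^2|U|\Big\}.$$

The supremum is over dyadic $b'$, and $C$ depends only on $p$ and $\sigma$. If $a=b=1$, then also $\sup_{f\in\mathcal C}|\langle G\varepsilon,f\rangle_n|\le CKr_0^2/\sqrt{nv}$ w.o.p.

*Proof.* Fix $B$ and stop its tree at volume $v$. Fix a generation, whose boxes have volume $\nu\ge v$, and a set $T$ of at most $k$ of its boxes, where $k\ge1$. Let $N$ count the design points in these boxes and their neighbours, and put $\Phi=\sum_{Q\in T}V_Q(G\varepsilon)$.

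Condition on the design and the trees. The supports involved have bounded overlap, so $\Phi$ is a convex function of $\varepsilon$ with Lipschitz constant at most $CK\sqrt N/n$. For a nonterminal generation, the operator norm bound and Cauchy–Schwarz show that its mean is at most $CK\sqrt{kN}/n$. For the terminal generation, the row bound shows that its mean is at most $CKN/(n\sqrt{n\nu})$.

Let $x=2^pk+L$. Since $n\nu\ge1$, Bernstein's inequality gives $N\le Cn\nu x$ except with probability $e^{-x}$. Gaussian concentration then gives

$$\Phi\le CK\sqrt{\nu/n}\,(k+L)\tag{4}$$

except with total probability $2e^{-x}$. There are at most $2^{2^pk}$ subtrees with $k$ nodes that contain the root. By a union bound, (4) holds w.o.p. for all $B$, all $k$, and all sets $T$ obtained by intersecting such a subtree with one generation.

For $0\le t<e(f,B)$, the boxes with $|Q|\ge\nu$ and $e(f,Q)>t$ form a subtree containing the root. Apply (4) to it and integrate in $t$:

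$$\sum_{|Q|=\nu}e(f,Q)V_Q(G\varepsilon)\le CK\sqrt{\nu/n}\Big\{\sum_{|Q|\ge\nu}e(f,Q)+Le(f,B)\Big\}.$$

Summing the geometric series in $\nu$ bounds the right side of (3) by

$$CK\Big\{\sum_Q\sqrt{|Q|/n}\,e(f,Q)+L\sqrt{|B|/n}\,e(f,B)\Big\}.$$

Now sum over $B$ and apply Lemma 1 to $\mathcal D(U,ra,rb)$ for each dyadic $r\in[r_0,1]$. We obtain the expression in braces in the statement, multiplied by

$$CK(nab^{p-1})^{-1/2}\Big(L+\sum_rr^{2-p/2}\Big).$$

Since $p\ge5$ and $r_0\le n^{-c}$, this factor is at most $CKr_0^2/\sqrt{nv}$. For the last assertion, add the bound $V_\Omega(G\varepsilon)\le CKL/\sqrt n$ from (4). ∎

The matrix $W$ is symmetric with entries in $[0,1/m]$. Hence $\|W\|_{\rm op}\le\max_id_i$ and $\sum_jW_{ij}^2\le d_i/m$. Apply Lemma 3 with $a=b=1$, first with $G=I$ and $r_0\asymp n^{-1/p}$, then with $G=W$ and $r_0=h$. With $D=1+\max_id_i$, we get w.o.p.

$$\sup_{f\in\mathcal C}|\langle\varepsilon,f\rangle_n|\le C\omega,\qquad\sup_{f\in\mathcal C}|\langle W\varepsilon,f\rangle_n|\le CDh^3.\tag{5}$$

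By (A3), there is $\hat f\in\mathcal C$ within $1/n$ of $\hat f_{\tau,n}$. The optimization tolerance is at most $1/n$ on the scale of $J$. When $\|\varepsilon\|_n\le2\sigma$, changing a bounded function by $1/n$ changes $J$ by at most $CD/n$. Thus w.o.p.

$$J(\hat f)\le\inf_{f\in\mathcal C}J(f)+CD/n.\tag{6}$$

It suffices to prove Theorems 2 and 3 for $\hat g=\hat f-f^*$.

### S2 Proof of Theorem 1

Fix a nonzero smooth $\varphi\ge0$ with compact support in $(0,1)^p$. Scale it so that it and its first and second partial derivatives are bounded by $1/(2p^2)$. For a cube $Q$ with side $r$ and lower corner $z$, let $\varphi_Q(x)=\varphi((x-z)/r)$.

Divide $\mathcal D_r$ into layers, placing $Q$ in layer $j$ if the coordinates of its lower corner sum to $jr$. There are at most $p/r$ layers. Let $\psi_j$ be the convex $C^1$ function that vanishes to the left of $jr$, has second derivative $1/(2p^2r)$ on $[jr,(j+p)r]$, and is affine afterwards. With $\chi_Q=r\varphi_Q$, all the functions

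$$\psi_j(x_1+\dots+x_p)+\sum_{Q\text{ in layer }j}\pm\chi_Q(x)\tag{7}$$

belong to $\mathcal C$. Also $\|\chi_Q\|^2\asymp r^{p+2}$.

(a) Take $r\asymp n^{-1/(p+2)}$. Some layer has at least $r^{1-p}/p$ cubes. Changing one sign in (7) gives Kullback–Leibler divergence $2n\|\chi_Q\|^2/\sigma^2=O(1)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives the lower bound $cr^{1-p}r^{p+2}=cr^3$.

(b) We use the standard fact that the average risk of a linear estimator depends only on the second moments of the prior. Let $\mathcal R$ be the worst-case risk, and write $T\chi=\sum_i\chi(X_i)l_i$. Averaging over independent signs in (7), and then over layers, gives $\mathcal R\ge\sum_{Q\in\mathcal D_r}\mathcal R_Q$, where

$$\mathcal R_Q=\mathbb E\Big\{\frac rp\|T\chi_Q-\chi_Q\|^2+\sigma^2\sum_{X_i\in Q}\|l_i\|^2\Big\}.$$

By the triangle inequality,

$$\|\chi_Q\|\le\|T\chi_Q-\chi_Q\|+\sum_{X_i\in Q}|\chi_Q(X_i)|\,\|l_i\|.$$

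Taking expectations and using Cauchy–Schwarz gives $\|\chi_Q\|^2\le(p/r+n\|\chi_Q\|^2/\sigma^2)\mathcal R_Q$. Therefore $\mathcal R\ge cr^2/(r^{-1}+nr^{p+2})$. Choose $r\asymp n^{-1/(p+3)}$. ∎

### S3 Proof of Theorem 2

Let $\bar\beta$ be the conditional expectation of $\beta$ given the design.

**Lemma 4** We have $\mathbb E\|\bar\beta\|_n^2\le Ch^3$. If $M\gtrsim\lambda$, then $\mathbb E\|\beta\|_n^2\le Ch^3$, and w.o.p. $c\le d_i\le C$ for all $i$.

*Proof.* Use (M2) and condition on $X_i=x$. Then $\bar\beta_i$ has variance at most $Ch^2/m\le Ch^4$ and mean $(1-1/n)H(x)$, where

$$H(x)=h^{-p}\int_\Omega e^{-\lambda|x-y|_1}\{f^*(y)-f^*(x)\}\,dy.$$

Clearly $|H|\le Ch$, so the first claim follows if $\|H\|_1\le Ch^2$.

Let $S_k$ be normalized smoothing on $[0,1]$ with kernel $e^{-\lambda|\cdot|}$ in coordinate $k$. These operators are uniformly bounded on $L_1$, and $|H|\le C|S_1\cdots S_pf^*-f^*|$. By telescoping, it suffices to treat one convex 1-Lipschitz function $\psi$ on $[0,1]$.

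Extend $\psi$ to $\mathbb R$ with the same properties. Its second difference $\psi(x+z)-2\psi(x)+\psi(x-z)$ is nonnegative and has integral at most $2z^2$. Hence

$$x\mapsto\int_{\mathbb R}\lambda e^{-\lambda|z|}\{\psi(x+z)-\psi(x)\}\,dz$$

has $L_1$ norm at most $4/\lambda^2$. For each $z$, the points $x\in[0,1]$ with $x+z\notin[0,1]$ have measure at most $|z|$. Removing those terms costs at most another $4/\lambda^2$. The normalizing factor is bounded below, so $\|H\|_1\le Ch^2$.

Given the design, $\beta_i$ is an average of $M$ independent terms. Each is bounded by the $\ell_1$ diameter of the leaf of $X_i$, times its count, divided by $m$. By (M3) and the binomial second moment, each has mean square at most $Ch^2$. Thus $\mathbb E\|\beta-\bar\beta\|_n^2\le Ch^2/M\le Ch^3$.

Finally, condition on $X_i$. The volume of its leaf, divided by $h^p$, has mean of order one by (M2) and bounded moments of every order by (M3). The average over $M\ge n^c$ trees has $2k$th central moment $O(M^{-k})$, so it is of order one w.o.p. Given the trees as well, $md_i-1$ is a sum of independent variables in $[0,1]$ whose total mean is then of order $m$. Bernstein's inequality finishes the proof. ∎

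If $\tau\ge2/n$, then $\theta\asymp\min\{1,n\tau/m\}$. Otherwise both $|\theta|$ and $n\tau/m$ are $O(h^2)$. The claimed rate is therefore equivalent to $h^3+|\theta|\omega$. Also, w.o.p. all the numbers $\theta+(1-\theta)d_i$ lie in $[c,C]$.

**Upper bound.** By (2), (5), (6) and Lemma 4, w.o.p.

$$c\|\hat g\|_n^2\le C(|\theta|\omega+h^3+\|\beta\|_n\|\hat g\|_n).$$

Hence $\|\hat g\|_n^2\le C(|\theta|\omega+h^3+\|\beta\|_n^2)$. Lemmas 2 and 4 give the result.

**Lower bound.** As in Kur et al. (2024) and Wang (2026), the hard instance is a piecewise affine approximation of a quadratic. Let $q(x)=\sum_kx_k^2/(4p)$, and let $q_s\in\mathcal C$ be its interpolant at dyadic mesh $s$. We first show that axially convex functions near $q_s$ fit little noise.

**Lemma 5** Fix a dyadic $\gamma\le1/2$ and let $s\ge h$. Then w.o.p., for all $f\in\mathcal C$,

$$\langle\varepsilon,f-q_s\rangle_n\le C\gamma^{2/p}\omega+C_\gamma\,\omega s^{-2}\|f-q_s\|_1,$$

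where $C$ does not depend on $\gamma$.

*Proof.* Put $g=f-q_s$ and $a=\gamma^2s$. Let $U_1$ consist of the points of $[0,1]$ within distance $a$ of $s\mathbb Z$, so that $|U_1|=2\gamma^2$. Let $U_2$ be the closure of its complement. Tile $\Omega$ by $\mathcal D(U_1,a,a/\gamma)$ and $\mathcal D(U_2,a,\gamma a)$. The function $q_s$ is affine on each tile $B$, so $g=(f-I_Bf)+I_Bg$ there.

Apply Lemma 3 to each family with $G=I$ and $1\le nv<2^p$. This is allowed because $r_0\le C_\gamma n^{-1/p}/h\le n^{-c}$. The factor outside the braces is at most $C\omega(ab^{p-1})^{-2/p}$.

For $U_1$ we have $b=a/\gamma$, and the expression in braces is at most $4a^2$. The contribution is at most $C\gamma^{2-2/p}\omega\le C\gamma^{2/p}\omega$.

For $U_2$ we have $b=\gamma a$. Choose a smooth $\zeta(x_1)\in[0,1]$ that equals one on $U_2$, vanishes near $s\mathbb Z$, and satisfies $|\zeta''|\le Ca^{-2}$. Since $\partial_1^2q_s$ is supported on $x_1\in s\mathbb Z$, integration by parts and Lemma 1 give, for $b'\le b$,

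$$\mu(f_{b'},U_2)\le\int_\Omega\zeta''(x_1)(f_{b'}-q_s)(x)\,dx\le Ca^{-2}(\|g\|_1+b^2).$$

As $(ab^{p-1})^{-2/p}=\gamma^{2/p}b^{-2}$, the contribution is at most $C\gamma^{2/p}\omega(1+b^{-2}\|g\|_1)$.

It remains to treat $I_Bg$. Each tile has $n|B|\ge n^c$. Expanding in the $2^p$ vertex basis functions shows that w.o.p.

$$|\langle\varepsilon,P1_B\rangle_n|\le C\sqrt{L/(n|B|)}\int_B|P|$$

for all tiles and all multi-affine $P$. Lemma 1 gives $\sum_B\int_B|I_Bg|\le\|g\|_1+Cs^2$. This part therefore contributes at most

$$C_\gamma\sqrt L\,(n^{-1/p}/s)^{p/2-2}\,\omega\,(s^{-2}\|g\|_1+1).$$

The factor in front of $\omega$ tends to zero uniformly in $s\ge h$. ∎

Let $K_0$ be a large constant. If $\theta\omega\le K_0h^3$, Theorem 1(a) gives the required lower bound. Otherwise choose a dyadic $s$ with $\delta\theta\omega/16<s^4\le\delta\theta\omega$, where $\delta$ is a small constant. Then $s\ge h$ for large $n$. Take $f^*=q_s$.

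For dyadic $u\asymp n^{-1/p}$, define the competitor

$$\tilde f=q+u^2\sum_{Q\in\mathcal D_u}\operatorname{sign}(\langle\varepsilon,\varphi_Q\rangle_n)\,\varphi_Q.$$

It belongs to $\mathcal C$, and $|\tilde f-q_s|\le Cs^2$. There are of order $n$ cubes in $\mathcal D_u$. With probability bounded below, a given cube contains a design point at which $\varphi_Q\ge\frac12\max\varphi$. Hence $\mathbb E|\langle\varepsilon,\varphi_Q\rangle_n|\ge c/n$. It follows that $\Gamma=\langle\varepsilon,\tilde f-q_s\rangle_n$ satisfies $\mathbb E\Gamma\ge c_0\omega$. Also $\mathbb E\Gamma^2\le C$.

By (2), (5) and completion of the square, w.o.p.

$$J(\hat f)-J(f^*)\ge-2\theta\langle\varepsilon,\hat g\rangle_n-C(h^3+\|\beta\|_n^2),$$

$$J(\tilde f)-J(f^*)\le-2\theta\Gamma+C(s^4+h^3+\|\beta\|_n^2).$$

Combine these with (6) and Lemma 5. Take expectations, use Lemma 4, and divide by $\theta\omega$:

$$c_0\le C(\gamma^{2/p}+\delta+K_0^{-1})+C_\gamma s^{-2}\mathbb E\|\hat g\|_1+o(1).$$

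Choose $\gamma$, $\delta$ and $K_0$ so that the first term on the right is at most $c_0/2$. Then $\mathbb E\|\hat g\|_1\ge cs^2$, so $\mathbb E\|\hat g\|^2\ge cs^4\ge c\theta\omega$. ∎

### S4 Proof of Theorem 3

By Theorem 2 we may assume $M\le\lambda$. Let $\ell$ denote a quantity $C(\log n)^C$ that may change from line to line. The martingale below is of the type used by Schreiber and Thäle (2013) for iteration stable tessellations.

**Lemma 6** For a single tree, the following hold w.o.p.

(i) $\max_id_i\le\ell$.

(ii) $\|g\|^2\le\ell\langle d,g^2\rangle_n+Ch^3$ for all differences $g$ of members of $\mathcal C$.

(iii) $\sup_{f\in\mathcal C}|\langle\beta-\bar\beta,f\rangle_n|\le\ell h^3$.

*Proof.* Condition on a design satisfying Lemma 2, and run the Mondrian process until time $1/h$. Let $\mathcal E$ be the event that, for every dyadic $\rho\in[h,1]$:

- (E1) design points sharing a cell of $\Pi_{1/(2\rho)}$ are at $\ell_1$ distance at most $L\rho$;
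- (E2) each cube of $\mathcal D_\rho$ meets at most $L$ cells of $\Pi_{1/\rho}$.

By (M2), a given pair violates (E1) with probability at most $e^{-L/2}$. By (M1), the count in (E2) is dominated by a Yule process of rate $p\rho$ at time $1/\rho$, which is geometric with parameter $e^{-p}$. Hence $\mathbb P(\mathcal E^c)\le e^{-cL}$.

Recall that $1/(2h)<\lambda\le1/h$. On $\mathcal E$, design points sharing a leaf are within $Lh$ of each other. Each leaf therefore has at most $\ell m$ points, which proves (i).

Call a leaf light if it has fewer than $\eta m/L$ points. By (E2), each cube of $\mathcal D_h$ has at most $\eta m$ points in light leaves. All other points have $d_i\ge\eta/L$, so Lemma 2 proves (ii).

For (iii), let $\phi$ be a hat function of dyadic mesh $r\in[h,1/2]$. Write $i\sim_tj$ if $X_i$ and $X_j$ share a cell of $\Pi_t$. By symmetry,

$$\langle\beta,\phi\rangle_n=\sum_{i<j}c_{ij}1\{i\sim_\lambda j\},\qquad c_{ij}=-\frac{\{f^*(X_j)-f^*(X_i)\}\{\phi(X_j)-\phi(X_i)\}}{nm}.$$

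Call a pair active if $c_{ij}\ne0$ and $|X_i-X_j|_1\le Lh$. Active pairs satisfy $|c_{ij}|\le\ell h^2/(rnm)$, and all their points lie in one cube $S$ of side $CLr$. By (M2),

$$Z_t=\sum_{\text{active}}c_{ij}1\{i\sim_tj\}e^{-(\lambda-t)|X_i-X_j|_1},\qquad0\le t\le\lambda,$$

is a martingale. On $\mathcal E$ we have $Z_\lambda=\langle\beta,\phi\rangle_n$. Moreover, $|Z_0-\langle\bar\beta,\phi\rangle_n|\le Cne^{-L/2}$. The paths have finite variation, so the quadratic variation $[Z]$ of $Z-Z_0$ on $[0,\lambda]$ is the sum of the squared jumps.

To bound it on $\mathcal E$, group the cuts by scale. Assign scale $r$ to cuts at times up to $1/r$. For dyadic $\rho\in[h,r)$, assign scale $\rho$ to cuts at times in $(1/(2\rho),1/\rho]$.

Consider a cut of scale $\rho$. The points of active pairs in the cell being cut lie in a cube of side $CL\rho$. This follows from (E1) when $\rho<r$, and from the definition of $S$ when $\rho=r$. A separated active pair also lies within $Lh$ of the cutting hyperplane. This region is covered by $\ell(\rho/h)^{p-1}$ cubes of $\mathcal D_h$, and each point belongs to at most $\ell m$ active pairs. The jump is therefore at most

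$$\ell\,m^2(\rho/h)^{p-1}\frac{h^2}{rnm}=\ell\,\frac{h^3\rho^{p-1}}r.$$

Each cut that separates an active pair increases the number of cells meeting $S$. By (E2), there are at most $\ell(r/\rho)^p$ such cuts of scale $\rho$. Thus, on $\mathcal E$,

$$[Z]\le\ell h^6r^{p-2}\sum_{\rho\le r}\rho^{p-2}\le\ell h^6r^{2p-4}.$$

In all cases $[Z]^{1/2}\le\sum|c_{ij}|\le Cn$, because each pair is separated at most once.

Burkholder's (1988) inequality states that, for $k\ge2$,

$$(\mathbb E|Z_\lambda-Z_0|^k)^{1/k}\le(k-1)(\mathbb E[Z]^{k/2})^{1/k}.$$

Take $k=\log n$. The right side is at most $k(\ell h^3r^{p-2}+Cne^{-cL/k})\le\ell h^3r^{p-2}$. By Markov's inequality, $|Z_\lambda-Z_0|$ exceeds $\log n$ times this bound with probability at most $(\log n)^{-\log n}$. A union bound over the $O(n)$ hat functions now gives, w.o.p.,

$$V_Q(\beta-\bar\beta)\le\ell h^3r^{p-2}\qquad(Q\in\mathcal D_r,\ 2h\le r\le1).$$

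The same bound holds for terminal cubes of side $r=h$. Indeed, $|\beta_i|\le\ell h$ on $\mathcal E$, and $|\bar\beta_i|\le Ch$ because each cube of $\mathcal D_h$ has at most $2m$ points. By (3) and Lemma 1,

$$|\langle\beta-\bar\beta,f\rangle_n|\le\ell h^3\Big(1+\sum_{h\le r\le1}r^{p-2}r^{2-p}\Big)\le\ell h^3,$$

since there are $O(\log n)$ dyadic scales. ∎

The quantities $d$ and $\beta$ of a forest are the averages of those of its trees, and (i)–(iii) are preserved by averaging. They therefore hold w.o.p. for any $M\le\lambda$. Since $\tau=1/n$ gives $\theta=0$, (2), (5) and (6) yield

$$\langle d,\hat g^2\rangle_n\le\ell h^3+2\|\bar\beta\|_n\|\hat g\|_n.$$

By (ii) and Lemma 2,

$$\|\hat g\|^2\le\ell h^3+\ell\|\bar\beta\|_n(\|\hat g\|+h^{3/2}).$$

Hence $\|\hat g\|^2\le\ell(h^3+\|\bar\beta\|_n^2)$ w.o.p., and Lemma 4 completes the proof. ∎
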